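# Realizable Topological Edge Diagrams: A Trichotomy in the Number of Filtrations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Topological Edge Diagram (TED) determines the Weisfeiler-Lehman (WL) class of a graph and carries further topological information. We ask which values this further information can take. Given a graph $B$ and $k$ edge filtrations, which $k$-tuples of TEDs occur among the graphs that WL cannot distinguish from disjoint copies of $B$? The answer changes twice as $k$ grows. For one filtration, the diagrams form a computable semilinear set. For two, they can encode any computably enumerable set, yet their normalized limit region can always be computed to any accuracy. When WL separates the nodes of $B$, this region is a polytope given by a linear program of polynomial size. For three filtrations, no algorithm can approximate the region.

## 1. Introduction

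Persistence diagrams are widely used to supply graph neural networks with information that message passing misses. Shin et al. (2024) filter the edges of a graph by an injective function of the colors of their endpoints. They prove that the resulting diagram, TED, is strictly more powerful than the WL test. Edge filtrations built on WL colors also appear in Rieck et al. (2019), and Immonen et al. (2023) characterize the pairs of graphs that some edge-color filtration separates. These results do not say what TED can look like once the WL colors are known. Nor do they say how the diagrams of different filtrations constrain one another, although models such as that of Horn et al. (2022) use several filtrations at once.

The closest work on realization is by Ji et al. (2026), who generate graphs with one prescribed diagram by local sampling and constraint programming. A prescribed diagram fixes the number of nodes, so their problem is a finite search. We study the set of all realizable tuples of diagrams, over graphs of every size. We use the description of WL classes by covers, brought to graph learning by Bamberger (2022).

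Undecidability is known in neighboring settings, including inequalities between homomorphism densities (Hatami and Norine, 2011) and the verification of message passing networks (Sälzer and Lange, 2022). Lyons et al. (2025) showed that no computable size bound suffices to approximate the neighborhood statistics of bounded-degree graphs. In our setting the message passing information is fixed, and only component counts along $k$ chains of subgraphs are observed. We find the values of $k$ at which exact and approximate computation become impossible.

Let $\mathcal D$ be the set of realizable tuples and $\mathcal R$ its normalized limit region (Definition 3). Call $B$ *discrete* if its nodes have distinct stable WL colors. We prove the following.

1. **One filtration.** For every $B$, the set $\mathcal D$ is effectively semilinear (Theorem 5).
2. **Two filtrations, in the limit.** For every $B$, the region $\mathcal R$ is computable to any accuracy (Theorem 6). For discrete $B$, it is the projection of an explicit system of linear inequalities. Every integer solution of that system is realized up to an error independent of the graph size (Theorem 7).
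3. **Two filtrations, exactly.** Despite this, every computably enumerable set is a linear image of an affine slice of $\mathcal D$, for some discrete $B$ (Theorem 10).
4. **Three filtrations.** No algorithm approximates $\mathcal R$, even for discrete $B$ (Theorem 13).

Only the last result relies on the preprints of Bowen et al. (2024, 2025).

Sections 2 and 3 collect background and notation. Section 4 sets up the problem and solves it for one filtration. Section 5 gives the algorithms for two filtrations. Section 6 proves the undecidability results and applies them to readouts, and Section 7 concludes.

## 2. Preliminaries

### 2.1 Weisfeiler-Lehman Classes and Covers

We run WL from the uniform coloring. The *stable color* of a node is the sequence of its colors in all rounds, so it can be compared between graphs.

Suppose that $B$ has $n_a$ nodes of stable color $a$, each with $d_{ab}$ neighbors of color $b$. For $n\ge1$, let $\mathcal W_n(B)$ be the set of graphs that WL cannot distinguish from $n$ disjoint copies of $B$. A graph lies in $\mathcal W_n(B)$ exactly when it can be colored with $nn_a$ nodes of each color $a$, each having $d_{ab}$ neighbors of color $b$. By induction on the rounds, such a coloring is the stable one.

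The *color graph* $Q$ has the colors as nodes, and an edge $ab$ (possibly a loop) whenever $d_{ab}>0$.

A *cover of degree $n$* of a multigraph has a fiber of $n$ points above each node and a bijection between fibers above each oriented edge. Covers need not be connected. If $B$ is discrete, then $Q=B$ and $\mathcal W_n(B)$ consists of the covers of $B$ of degree $n$.

### 2.2 Topological Edge Diagram

An *edge filtration* is a bounded, positive, injective function $f$ on unordered pairs of stable colors. All nodes of $G$ are present at time $0$, and each edge enters at the value of its color pair. Then $\mathrm{TED}(G,f)$ consists of the persistence diagrams in dimensions $0$ and $1$. As in the proofs of Shin et al. (2024), non-edges never enter.

On $\mathcal W_n(B)$, the multiplicities in the diagram depend only on the order that $f$ induces on $E(Q)$, and every order arises. Our algorithms therefore receive filtrations as orders.

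### 2.3 Results from Computability

A subset of $\mathbb N^r$ is *semilinear* if it is a finite union of sets $b+\mathbb Np_1+\dots+\mathbb Np_s$. These are, effectively, the sets definable in Presburger arithmetic (Ginsburg and Spanier, 1966). The additive monoid $X^*$ generated by a semilinear set $X$ is effectively semilinear. Indeed, $(X\cup Y)^*=X^*+Y^*$ and $(b+P^*)^*=\{0\}\cup(b+(P\cup\{b\})^*)$.

**Theorem 1 (Matiyasevich, 1970).** *Every computably enumerable subset of $\mathbb N$ is the set of first coordinates of the zeros in $\mathbb N^r$ of some integer polynomial.*

Let $K$ be a finite subset of a finitely generated free group, and let $g:2^K\to\mathbb Q$. For an action $\sigma$ of the group on $n$ points, put
$$\mathrm{val}(\sigma)=\frac1n\sum_{p}g(\{w\in K: w\text{ fixes }p\}).$$
Let $\mathrm{val}(K,g)$ be the supremum over all finite actions. The sofic value of a subgroup test with rational probabilities has this form. Its inapproximability can therefore be stated as follows.

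**Theorem 2 (Bowen et al., 2024, 2025).** *No algorithm, given $K$, $g$ and a rational $\varepsilon>0$, computes $\mathrm{val}(K,g)$ to within $\varepsilon$.*

## 3. Notations and conventions

Graphs are finite and simple, while multigraphs may have loops and parallel edges. We take $0\in\mathbb N$ and use the maximum norm on vectors. We write $c(G)$ for the number of components and $\beta_1(G)$ for the first Betti number.

For a subgraph $P$ of the color graph, or of the base of a cover, $G_P$ is the part of $G$ above $P$. We put $c_P=c_P(G)=c(G_P)$. If $P'\subseteq P$ are connected, every component of $G_P$ contains a component of $G_{P'}$. Hence
$$c_P\le c_{P'}.\tag{1}$$

A family of connected subgraphs is *laminar* if any two members are nested or node-disjoint.

## 4. Theoretical Framework: Realizable Diagrams

### 4.1 Definition of the Realizable Set and Region

Let $f$ order $E(Q)$ as $e_1,\dots,e_m$, and let $G\in\mathcal W_n(B)$. Let $Q_i$ be the spanning subgraph of $Q$ with edges $e_1,\dots,e_i$, and put
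$$\mu_{e_i}=c_{Q_{i-1}}(G)-c_{Q_i}(G).$$
The diagram in dimension $0$ has $n|V(B)|$ points. It contains $\mu_e$ copies of $(0,f(e))$ for each $e$, and its other points equal $(0,\infty)$. The diagram in dimension $1$ consists of $nm_e-\mu_e$ copies of $(f(e),\infty)$ for each $e$, where $m_e$ counts the edges of $B$ of color $e$.

The TEDs of $G$ under $f_1,\dots,f_k$ are thus linearly equivalent to the vector
$$\mathbf v(G)=(n,\mu^{1},\dots,\mu^{k})\in\mathbb N^{1+km}.$$

**Definition 3.** The *realizable set* and the *realizable region* of $(B;f_1,\dots,f_k)$ are
$$\mathcal D=\{\mathbf v(G):n\ge1,\ G\in\mathcal W_n(B)\},\qquad \mathcal R=\overline{\{\mathbf v(G)/n:n\ge1,\ G\in\mathcal W_n(B)\}}.$$

Disjoint unions make $\mathcal D$ closed under addition. Hence the compact set $\mathcal R$ is convex.

### 4.2 From Multigraphs to Discrete Graphs

The next lemma lets us construct examples using covers of multigraphs.

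**Lemma 4.** *Let $\Gamma$ be a connected multigraph with at least one edge, and let $\mathcal L_1,\dots,\mathcal L_k$ be laminar families in $\Gamma$. One can compute a connected discrete graph $B$, filtrations $f_1,\dots,f_k$, and an integer linear map that sends $\mathcal D$ onto*
$$\{(n,(c_P(G))_{P\in\mathcal L_1\cup\dots\cup\mathcal L_k}): n\ge1,\ G\text{ a cover of }\Gamma\text{ of degree }n\}.$$

*Proof.* Subdivide every edge twice, obtaining a simple graph with nodes $v_1,\dots,v_r$. Attach two pendant paths to $v_i$, of lengths $2i-1$ and $2i$, and call the result $B$.

The $v_i$ are exactly the nodes of degree at least $3$. Any other node is identified by its distance to this set together with its distance to a leaf through nodes of degree at most $2$. Its stable color determines both numbers. Each $v_i$ is then identified by its neighbors, so $B$ is discrete. Covers of $B$ correspond to covers of $\Gamma$. Subdivision preserves laminarity and each $c_P$.

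To define $f_h$, list the subdivided members of $\mathcal L_h$ so that each follows the members it contains. Go through this list, each time appending the edges not yet ordered. Put all remaining edges last. When a member $P$ has just been completed, it is a component of the current subgraph. Therefore $c_P=n|V(P)|-\sum_{e\in E(P)}\mu_e^h$. ∎

### 4.3 Realizable Diagrams of One Filtration

The proof below uses the classical edge switch for connected realizations of degree sequences (Hakimi, 1962). Kopczyński and Tan (2015) use Presburger arithmetic in a related way, to describe the possible sizes of graphs with prescribed colored degrees.

**Theorem 5.** *For $k=1$ and every $B$, the set $\mathcal D$ is semilinear and $\mathcal R$ is a rational polytope. Both can be computed from $B$ and $f_1$.*

*Proof.* Let $\mathcal K$ be the family of components of $Q_0,\dots,Q_m$. For $P\subseteq Q$, a *$P$-graph* is a graph colored by $V(P)$ in which a node of color $a$ has $d_{ab}$ neighbors of color $b$ if $ab\in E(P)$, and none otherwise. Its *signature* lists the number $N_a$ of nodes of each color, and $c_{P'}$ for all $P'\in\mathcal K$ contained in $P$.

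We show by induction that the signatures of $P$-graphs form an effectively semilinear set for each $P\in\mathcal K$. This is clear if $P$ has no edges. Otherwise let $e=ab$ be its last edge. Then $P-e$ is a member of $\mathcal K$ or a disjoint union of two members, so the signatures of $(P-e)$-graphs are effectively semilinear.

A nonempty $(P-e)$-graph $H$ extends to a $P$-graph exactly when the required biregular or regular graph exists. This means:

- for $a\ne b$, that $d_{ab}N_a=d_{ba}N_b$ and $d_{ab}\le N_b$;
- for $a=b$, that $d_{aa}N_a$ is even and $d_{aa}<N_a$.

Let $M$ be the number of new edges. We claim that an extendable $H$ has a connected extension exactly when $M\ge c(H)-1$. Necessity is clear.

For sufficiency, take an extension with the fewest components, and suppose it is disconnected. If all new edges were bridges, it would have $c(H)-M\le1$ components. So some new edge $xy$ lies on a cycle. Since $P$ is connected, any other component also contains a new edge $x'y'$. Name the endpoints so that $x,x'$ have color $a$. Replacing these edges by $xy'$ and $x'y$ gives a simple extension in which the two components are merged. This is a contradiction.

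The signatures of connected $P$-graphs are therefore Presburger definable. They generate the monoid of all signatures, which completes the induction.

Now combine the components of $Q$, impose $N_a=nn_a$ with $n\ge1$, and take a linear image to obtain $\mathcal D$. Since $\mu_e\le nm_e$, every base vector and nonzero period of $\mathcal D$ has a positive first coordinate. Divide each of these vectors by that coordinate. Their convex hull is $\mathcal R$. ∎

## 5. Algorithm: The Realizable Region of Two Filtrations

Let $e_1,\dots,e_m$ be the first order, and let $\pi(i)$ be the position of $e_i$ in the second. For $0\le i,j\le m$, let $G_{i,j}$ be the spanning subgraph of $G$ with the edge colors $e_h$ such that $h\le i$ and $\pi(h)\le j$.

Each $\mu^1_e$ or $\mu_e^2$ is a difference of two of the numbers $c(G_{i,j})$. Both constructions below add the edge colors in the first order while controlling all values of $j$.

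### 5.1 Approximation for Arbitrary Graphs

**Theorem 6.** *Let $k=2$. From $B$ and a rational $\varepsilon>0$ one can compute $N$ such that $\mathcal R$ is within Hausdorff distance $\varepsilon$ of*
$$\mathrm{conv}\{\mathbf v(H)/n: n\le N,\ H\in\mathcal W_n(B)\}.$$

Gluing nodes according to balanced local types is a standard way to approximate unimodular trees (Elek, 2010; Bordenave and Caputo, 2015). Here the gluing must also preserve the small components of every $G_{i,j}$, including their cycles.

*Proof.* Fix an integer $R\ge2$ and $G\in\mathcal W_n(B)$. Call a component *small* if it has at most $R$ nodes, and *large* otherwise. Let $s_{i,j}(G)$ count the small components of $G_{i,j}$. Then
$$0\le c(G_{i,j})-s_{i,j}(G)\le n|V(B)|/R.\tag{2}$$

**Labels.** Greedily refine the stable coloring to a coloring $\chi$ that is injective on every ball of radius $R$. The number of colors has a computable bound in terms of $B$ and $R$. Let $\lambda(v)$ be the set of $\chi$-sequences of walks of length at most $R$ from $v$. The *label* of $v$ consists of $\lambda(v)$ and the set of values $\lambda(u)$ at its neighbors $u$. We say that $v$ *demands* these values. They are distinct from each other and from $\lambda(v)$.

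The component of $v$ in $G_{i,j}$ is large exactly when its walks of length at most $R$ in $G_{i,j}$ end in more than $R$ different $\chi$-colors. So the label records whether $v$ is *small at $(i,j)$*.

**A linear system.** A *type at $(i,j)$* is the labeled isomorphism type of a small component of $G_{i,j}$. Introduce a variable $z_{i,j}(T)\ge0$ for each such type $T$, and a variable $\nu$. Impose the following equations.

- (a) The node counts $z_{0,0}$ give $\nu n_a$ nodes of each stable color $a$.
- (b) For all $\lambda,\lambda'$, they give as many nodes with value $\lambda$ demanding $\lambda'$ as nodes with value $\lambda'$ demanding $\lambda$.
- (c) If $i'\le i$, $j'\le j$, and $T'$ is a type at $(i',j')$ whose labels are small at $(i,j)$, then
$$z_{i',j'}(T')=\sum_T z_{i,j}(T)\cdot\#\{\text{components of }T_{i',j'}\text{ of type }T'\}.$$

The counts of $G$ are a solution with $\nu=n$.

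**Realizing a solution.** Given an integer solution with $\nu\ge1$, take labeled nodes according to $z_{0,0}$. We build a graph $H$ one edge color at a time. At stage $i$ we maintain the following property for every $j$:

> The nodes labeled small at $(i,j)$ form a union of components of $H_{i,j}$, consisting of exactly $z_{i,j}(T)$ copies of each type $T$.

By (c), this holds for $i=0$, and it passes from $(i-1,j)$ to $(i,j)$ when $j<\pi(i)$.

For $j\ge\pi(i)$, let $V_j$ be the set of nodes for which $j$ is the largest index such that the label is small at $(i,j)$. These sets are disjoint, and $V_j$ is a union of components of $H_{i-1,j}$. Apply (c) to $(i-1,j)$ and $(i,j)$. It lets us partition these components into groups, with $z_{i,j}(T)$ groups isomorphic to $T_{i-1,j}$ for each type $T$ whose labels place it in $V_j$. Add edges of color $e_i$ to turn each group into a copy of $T$. This meets all demands of color $e_i$ in $V_j$.

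The remaining demands of color $e_i$ belong to nodes that are large at $(i,\pi(i))$. By (b) they are balanced, so we pair them arbitrarily. The distinctness of demands excludes loops and parallel edges.

For $j\ge\pi(i)$, the nodes small at $(i,j)$ form the set $\bigcup_{j'\ge j}V_{j'}$. Equation (c), applied to $(i,j)$ and $(i,j')$, gives the required counts inside each $V_{j'}$. This completes stage $i$.

At the end all demands are met, so $H\in\mathcal W_\nu(B)$. By induction on length, every sequence in $\lambda(v)$ is traced by a walk from $v$ in $H$. Hence a node labeled large at $(i,j)$ lies in a large component of $H_{i,j}$. It follows that $s_{i,j}(H)=\sum_Tz_{i,j}(T)$.

**The bound.** The solutions with $\nu=1$ form a polytope, since each variable is at most $|V(B)|$. The size and the integer coefficients of the system have computable bounds depending only on $B$ and $R$. By Cramer's rule, each vertex has a common denominator at most some computable $N$.

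Thus $s(G)/n$ is a convex combination of vectors $s(H)/\nu$ with $\nu\le N$. By (2), $\mathbf v(G)/n$ is within $2|V(B)|/R$ of the same combination of the vectors $\mathbf v(H)/\nu$. Take $R\ge2|V(B)|/\varepsilon$. Since the convex hull in the statement is contained in $\mathcal R$, the theorem follows. ∎

### 5.2 A Linear Program for Discrete Graphs

Let $B$ be discrete. Introduce a variable $x_P$ for each subgraph $P$ that is a component of some $B_{i,j}$. There are at most $|V(B)|+m^2$ of them. Let $X_{i,j}$ be the sum of $x_P$ over the components of $B_{i,j}$, and put $\delta_{i,j}=X_{i-1,j}-X_{i,j}$. Consider the system
$$x_P=n\ \text{ if }P\text{ is a single node},\qquad 0\le x_P\le x_{P'}\ \text{ if }P'\subseteq P,\tag{3}$$
$$n\ge\delta_{i,\pi(i)}\ge\delta_{i,\pi(i)+1}\ge\dots\ge\delta_{i,m}\qquad(1\le i\le m).\tag{4}$$

**Theorem 7.** *The counts $x_P=c_P(G)$ of every $G\in\mathcal W_n(B)$ satisfy (3) and (4). Conversely, for every integer solution with $n\ge1$ there is $G\in\mathcal W_n(B)$ with*
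$$x_P\le c_P(G)\le x_P+\beta_1(P)\quad\text{for all }P.$$
*In particular, $\mathcal R$ is a linear image of the polytope defined by (3), (4) and $n=1$.*

*Proof.* Condition (3) follows from (1). For actual counts, $\delta_{i,j}$ is the number of components lost when the $n$ edges above $e_i$ are added to $G_{i-1,j}$. So (4) follows from submodularity of the graphic rank function.

For the converse, we construct the cover edge by edge. At stage $i$, for every $j$ and every component $P$ of $B_{i,j}$, we mark $x_P$ components of $G_P$ so that:

- each marked component has degree one over $P$;
- for $j'\le j$, it restricts to a marked component over each component of $B_{i,j'}$ contained in $P$;
- at most $\beta_1(P)$ components of $G_P$ are unmarked.

At stage $0$ we mark every node.

Let $e_i=uu'$ and $j_0=\pi(i)$. For $j\ge j_0$, let $U_j,U'_j$ be the components of $B_{i-1,j}$ containing $u,u'$, and let $W_j=U_j\cup U_j'\cup\{e_i\}$. Write $a_j,a'_j,y_j$ for the variables of these three subgraphs. Let $j_1$ be the least $j\ge j_0$ with $U_j=U_j'$, or $m+1$ if there is none.

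Let $A_j$ be the set of points above $u$ that lie in marked components over $U_j$. Define $A'_j$ above $u'$ in the same way. These are decreasing chains of sets, of sizes $a_j$ and $a_j'$. At level $m+1$ take both sets empty and $y_{m+1}=0$. At level $j_0-1$ take the whole fibers and $y_{j_0-1}=n$.

We match the two fibers by going down from $j=m$ to $j=j_0-1$. At level $j$ we add $y_j-y_{j+1}\ge0$ disjoint pairs of unused points from $A_j\times A_j'$. There are three cases.

1. If $j\ge j_1$, choose points of $A_j\setminus A_{j+1}$. Match each to the point above $u'$ in its own marked component, and call these pairs *fixed*. There are enough points, because $y_j-y_{j+1}\le a_j-a_{j+1}$ by (4), or by (3) when $j=m$.
2. If $j=j_1-1$, choose the pairs arbitrarily. This is possible because $y_j\le\min(a_j,a'_j)$.
3. If $j<j_1-1$, choose pairs outside $A_{j+1}\times A'_{j+1}$. By König's theorem, the largest available matching has size
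$$\min\{a_j-y_{j+1},\ a'_j-y_{j+1},\ (a_j-a_{j+1})+(a'_j-a'_{j+1})\}.$$
The first two terms are at least $y_j-y_{j+1}$ by (3), and the third is by (4).

For $j_0\le j<j_1$, exactly $y_j$ pairs now lie in $A_j\times A_j'$.

If $j_1\le m$, the matching induces a partial injection on the marked components over $U_{j_1}$. Whenever it has two cycles other than those given by fixed pairs, merge them by exchanging the partners of one pair from each. Both pairs lie in $A_{j_1}\times A'_{j_1}$, so the counts for $j<j_1$ are unchanged. In the end at most one such cycle remains.

For $j_0\le j<j_1$, mark the $y_j$ components over $W_j$ formed by the pairs in $A_j\times A_j'$. Every other component contains an old unmarked one. Hence at most $\beta_1(U_j)+\beta_1(U_j')=\beta_1(W_j)$ are unmarked.

For $j\ge j_1$, mark the $y_j$ components formed by the fixed pairs in $A_j\times A_j'$. Every other component contains an old unmarked one or comes from the remaining cycle. Hence at most $\beta_1(U_j)+1=\beta_1(W_j)$ are unmarked.

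The sets of pairs used for marking decrease with $j$, and all other components keep their marks. So the restriction property holds, and the induction is complete. The statement about $\mathcal R$ follows by scaling rational solutions. ∎

Case 3 is a discrete analogue of constructing a copula with a prescribed diagonal (Fredricks and Nelsen, 1997).

## 6. Undecidability

### 6.1 The Realizable Set of Two Filtrations

Theorem 7 leaves only a bounded error. We show that this error can encode arbitrary computation.

A *cyclic system* has finitely many unknown functions $x:\mathbb Z/\ell\to\mathbb N$, where the common length $\ell\ge1$ is also unknown. Its equations hold for all $i$ and are of two kinds: *additions* $x(i)=y(i)+z(i)$ and *shifts* $x(i+1)=y(i)$. We assume that there is at least one shift. Put $|x|=\sum_ix(i)$. The *profile* of a solution is $(\ell,(|x|)_x)$.

**Lemma 8.** *For every cyclic system there are a connected multigraph $\Gamma$, two laminar families, and integer affine equations in $n$ and the counts $c_P$ of their members, with the following property. An integer linear map sends the count vectors of the covers satisfying these equations onto the set of profiles.*

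*Proof.* **Construction.** The multigraph $\Gamma$ has a node for each unknown $x$, a node $\hat x$ for each occurrence of $x$ in an equation, and two further nodes $\alpha,\omega$. Every node carries a loop. Write $[v]$ for the node $v$ with its loop. All subgraphs below include the loops at their nodes. The other edges are as follows.

- Join each unknown $x$ to all its occurrences, forming a star $X_x$. Also join $x$ to $\alpha$.
- For each addition, add a path $J=\hat y\hat z\hat x$. Let $I$ be its subpath $\hat y\hat z$.
- For each shift, add a *shift edge* $N=\hat y\hat x$. Also join $\hat y$ to $\alpha$ and $\hat x$ to $\omega$.

Let $O$ and $O'$ be the stars at $\alpha$ and $\omega$ created in the last item. Let $S$ be their union with all shift edges. Let $M$ be $\Gamma$ without the shift edges, which is connected.

The first laminar family consists of all $[v]$, all $X_x$, $M$ and $\Gamma$. The second consists of all $I,J,N$, together with $S$. Writing $\rho_P=n-c_P$, we impose
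$$\rho_{[v]}=\rho_{X_x}\quad\text{for every unknown }x\text{ and node }v\text{ of }X_x,\tag{5}$$
$$\rho_{[\hat y]}+\rho_{[\hat z]}=\rho_I=\rho_J=\rho_{[\hat x]}\quad\text{for every addition},\tag{6}$$
$$\rho_{[\hat y]}=\rho_N=\rho_{[\hat x]}\quad\text{for every shift},\tag{7}$$
$$c_{[\alpha]}=c_{[\omega]}=c_M=c_S,\qquad c_\Gamma=1.\tag{8}$$
The linear map sends a count vector to $(c_M,(\rho_{[x]})_x)$.

**From a cover to a solution.** In every cover, $\rho_{P'}\le\rho_P$ for connected $P'\subseteq P$, by (1). Also $\rho_I\le\rho_{[\hat y]}+\rho_{[\hat z]}$, because adding $n$ edges removes at most $n$ components. Each equation in (5)–(7) is the equality case of one of these inequalities.

Each component $C$ of $G_M$ is itself a cover of $M$, so $\rho_P(C)$ is defined for $P\subseteq M$. These numbers sum to $\rho_P(G)$. Hence (5) and (6) hold in every $C$ separately. Likewise, (7) holds in every component of $G_S$. Define $x(C)=\rho_{[x]}(C)$. Then every addition holds at every $C$.

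Put $\ell=c_M$. By (1) and (8), $c_O=c_{O'}=\ell$. Write $\pi_0$ for the set of components. The maps induced by inclusion,
$$\pi_0(G_M)\leftarrow\pi_0(G_O)\to\pi_0(G_S)\leftarrow\pi_0(G_{O'})\to\pi_0(G_M),$$
are surjections between sets of size $\ell$, and hence bijections. Following them from left to right gives a permutation $\tau$ of $\pi_0(G_M)$.

Each component of $G_S$ consists of the part of some $C$ above $O$, the part of $\tau C$ above $O'$, and edges between these parts. Equations (5) and (7) therefore give $x(\tau C)=y(C)$ for every shift. Every edge outside $G_M$ joins some $C$ to $\tau C$, so $c_\Gamma=1$ forces $\tau$ to be a single cycle. We obtain a solution of length $\ell$ with $|x|=\rho_{[x]}$.

**From a solution to a cover.** Choose $t$ larger than all values of the solution, and let every fiber be $\mathbb Z/\ell\times\mathbb Z/t$. Assign permutations as follows.

- The loops at $\alpha$ and $\omega$ permute each set $\{i\}\times\mathbb Z/t$ cyclically.
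- The loops at $x$ and its occurrences permute each set $\{i\}\times\{0,\dots,x(i)\}$ cyclically, and fix all other points.
- In an addition, the edge $\hat y\to\hat z$ carries $(i,p)\mapsto(i,p-y(i))$. The edge $\hat z\to\hat x$ carries its inverse.
- A shift edge $\hat y\to\hat x$ carries $(i,p)\mapsto(i+1,p)$.
- All other edges carry the identity.

Equations (5), (7) and (8) follow directly. For (6), transport the three loops to the fiber above $\hat y$. For each $i$, their cycles occupy the intervals $[0,y(i)]$, $[y(i),x(i)]$ and $[0,x(i)]$. Hence all four expressions in (6) equal $|x|$. The cover has the given profile. ∎

**Lemma 9.** *Consider the equations*
$$\begin{aligned}
w(i+1)+b(i)&=w(i)+a(i),\\
w'(i+1)+a'(i)&=w'(i)+b(i),\\
v(i+1)+w'(i)&=v(i)+w(i),
\end{aligned}$$
*with one further unknown $s$, under the conditions*
$$|a|=|b|=|a'|=1,\qquad |w|+|w'|+|v|+|s|=\ell-1.$$
*Every solution has $|v|=|w|^2$. For all $p\in\mathbb N$ and $\ell>p^2+2p$, there is a solution with $|w|=p$.*

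*Proof.* The functions $a,b,a'$ are indicators of single positions $i_a,i_b,i_{a'}$. The first equation makes $w$ a nonnegative constant plus the indicator of the cyclic interval $(i_a,i_b]$, which is empty if $i_a=i_b$. The constant is zero because $|w|<\ell$. Likewise, $w'$ is the indicator of $(i_b,i_{a'}]$.

Summing the third equation shows that both intervals have the same length $p$. They are consecutive, and $2p<\ell$. So $v$ is a nonnegative constant plus a function whose nonzero values are $1,2,\dots,p,\dots,2,1$. The constant is zero because $|v|<\ell$. Hence $|v|=p^2$.

Conversely, these functions give a solution whenever $\ell>p^2+2p$, with $s$ making up the remaining sum. ∎

**Theorem 10.** *For every computably enumerable $A\subseteq\mathbb N$ there are a connected discrete graph $B$, two filtrations, a rational affine subspace $L$, and an integer linear form $\varphi$ such that*
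$$\varphi(\mathcal D\cap L)=A.$$
*In particular, for one fixed $B$ and two fixed filtrations, it is undecidable whether a given system of affine equations has a solution in $\mathcal D$.*

*Proof.* Apply Theorem 1 and the identity $2tt'=(t+t')^2-t^2-t'^2$. They express $A$ as the set of first coordinates of the solutions in $\mathbb N^r$ of a system of affine equations and equations $t_j=t_h^2$. We may assume that there is at least one equation of the second kind.

Introduce an unknown function $x_h$ for each $t_h$, and impose the affine equations on the sums $|x_h|$. For each equation $t_j=t_h^2$, take a fresh copy of Lemma 9 and require $|w|=|x_h|$ and $|v|=|x_j|$. With auxiliary unknowns, the pointwise equations become additions and shifts. All other conditions are affine equations on the profile.

Since $\ell$ may be arbitrarily large, the possible values of $|x_1|$ are exactly the elements of $A$. Now apply Lemmas 8 and 4. For the last statement, take $A$ undecidable. ∎

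### 6.2 The Realizable Region of Three Filtrations

Let a free group act on $n$ points, on the right. For a finite set $A$ of words, let $o(A)$ be the number of orbits of $\langle A\rangle$, and let $\mathrm{fix}(A)$ be the number of its singleton orbits. An *orbit form* is a finite sum $F=\sum_A\gamma_A\,o(A)$ with rational coefficients. Its *value* is the supremum of $F/n$ over all finite actions.

**Lemma 11.** *No algorithm approximates the value of a given orbit form to a given accuracy.*

*Proof.* Take $(K,g)$ as in Theorem 2. Inclusion–exclusion gives rationals $\alpha_A$ such that
$$n\,\mathrm{val}(\sigma)=\sum_{A\subseteq K}\alpha_A\,\mathrm{fix}(A).$$
Add a new free generator $h_A$ for each $A$, and put
$$\Delta_A=o(A)+o(h_A)-2o(A\cup\{h_A\})\ge0.$$
If coarsening a partition lowers its number of classes by $r$, it destroys at most $2r$ singletons. Apply this to the orbit partitions of $A$ and $h_A$, each compared with that of $A\cup\{h_A\}$. We get
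$$|\mathrm{fix}(A)-\mathrm{fix}(h_A)|\le2\Delta_A.$$
Any action of the original generators extends to one with all $\Delta_A=0$: let $h_A$ permute each orbit of $\langle A\rangle$ cyclically.

A cycle of a permutation $h$ of length $\ell$ contributes $\gcd(t,\ell)$ to $o(h^t)$. For an integer $R\ge2$, expand
$$\prod_{p\le R\text{ prime}}\frac{p-\gcd(p,\ell)}{p-1}=\sum_t\kappa_t\gcd(t,\ell),$$
where $t$ runs over the squarefree products of these primes. The left side is $1$ if $\ell$ has no prime factor at most $R$, and $0$ otherwise. Therefore $\Phi(h)=\sum_t\kappa_t\,o(h^t)$ satisfies
$$0\le\Phi(h)-\mathrm{fix}(h)\le n/R.$$

Consider the orbit form $F=\sum_A\big(\alpha_A\Phi(h_A)-2|\alpha_A|\Delta_A\big)$, and put $\varepsilon=\sum_A|\alpha_A|/R$. Every action has $F/n\le\mathrm{val}(\sigma)+\varepsilon$. If all $\Delta_A$ vanish, then also $F/n\ge\mathrm{val}(\sigma)-\varepsilon$. So the value of $F$ is within $\varepsilon$ of $\mathrm{val}(K,g)$. Since $R$ is arbitrary, Theorem 2 gives the result. ∎

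The next construction is modeled on the decomposition of a presentation complex into $0$-, $1$- and $2$-handles. It uses one filtration for each kind of handle.

**Lemma 12.** *From an orbit form $F=\sum_A\gamma_A\,o(A)$ one can compute a connected discrete graph $B$, three filtrations, and a rational linear form whose maximum on $\mathcal R$ is the value of $F$.*

*Proof.* Discard empty words and unused generators. Take a root node. Join it to a new node $y_A$ for each set $A$ in the sum, and to two new nodes $s^-,s^+$ for each generator $s$.

For each word $s_1^{\epsilon_1}\cdots s_t^{\epsilon_t}\in A$, with $\epsilon_i=\pm1$, add a cycle $y_A,p_1,q_1,\dots,p_t,q_t,y_A$ on new nodes. Call $p_iq_i$ an *$s_i$-edge*. Orient it forward if $\epsilon_i=1$ and backward otherwise. Join its tail to $s_i^-$ and its head to $s_i^+$.

Let $\Gamma$ be the result, and let $E$ be its number of edges. Define the following connected subgraphs.

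- $Z$ is the spanning subgraph obtained by deleting the $s$-edges for all $s$.
- $T_s$ consists of the $s$-edges and the edges joining their ends to $s^-$ and $s^+$.
- $Y_A$ consists of $y_A$ and the cycles for the words of $A$.

In each of the three families $\{Z\}$, $\{T_s\}_s$ and $\{Y_A\}_A$, the members are node-disjoint. For a cover of degree $n$, put
$$\eta=(n-c_Z)+\sum_s(n-c_{T_s}),\qquad \Psi=\sum_A\gamma_Ac_{Y_A}-8E^2\eta\sum_A|\gamma_A|.$$

An action defines a *standard cover*, with the identity on every edge of $Z$ and the permutation $s$ on every $s$-edge. It has $\eta=0$ and $c_{Y_A}=o(A)$. Hence $\Psi=F$ on standard covers.

We show that any cover becomes standard after replacing at most $8E^2\eta$ edges. We use two observations. Replacing $r$ edges changes each $c_P$ by at most $r$. Also, for connected $P$, at least $n-2(n-c_P)$ components of $G_P$ have degree one.

Number the fibers so that each degree-one component of $G_Z$ uses a single number. We can then make all permutations on $Z$ the identity by replacing at most $2E\eta$ edges. Afterwards $n-c_{T_s}\le3E\eta$ for each $s$. So the permutations on all $s$-edges agree outside a set of at most $6E\eta$ points. Making them equal, for all $s$, replaces at most $6E^2\eta$ more edges.

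It follows that $\Psi$ on any cover is at most $F$ on some action of the same degree. Thus $\sup\Psi/n$ is the value of $F$, and Lemma 4 finishes the proof. ∎

**Theorem 13.** *Let $k\ge3$. No algorithm, given a connected discrete graph $B$, $k$ filtrations and an integer linear form, computes the maximum of that form on $\mathcal R$ to within $1$. Hence no algorithm approximates $\mathcal R$ in Hausdorff distance, and no computable bound as in Theorem 6 exists.*

*Proof.* Multiply the form of Lemma 12 by a large common denominator. Such an algorithm would then approximate the value of $F$ to any accuracy, contrary to Lemma 11. For $k>3$, repeat a filtration. ∎

### 6.3 Consequences for Readouts

A *linear readout* sums rational weights over the points of the $k$ diagrams, including the points at infinity. The weight may depend on the point and on the filtration. By Section 4.1, linear readouts are exactly the rational linear forms in $\mathbf v(G)$. A *ReLU readout* applies a ReLU network with rational parameters to finitely many linear readouts.

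**Corollary 14.** *Consider the problem of deciding whether a given readout is positive on some graph in $\bigcup_n\mathcal W_n(B)$.*

1. *For one filtration, it is decidable for all $B$ and all ReLU readouts.*
2. *For two filtrations and discrete $B$, it is decidable in polynomial time for linear readouts. It is undecidable for ReLU readouts, even with $B$ and both filtrations fixed.*
3. *For three filtrations and discrete $B$, it is undecidable for linear readouts.*

*Proof.* Positivity of a ReLU readout is Presburger definable, so Theorem 5 gives the first statement.

The linear case of the second statement is the linear program of Theorem 7. For the ReLU case, note that integer affine forms $\varphi_i$ all vanish at an integer point exactly when $1-\sum_i|\varphi_i|$ is positive there. Then apply Theorem 10.

Finally, an algorithm for the third problem would decide whether $\max_{\mathcal R}\varphi>q$ for rational $q$, by testing the readout $\varphi-qn$. Bisection would then contradict Theorem 13. ∎

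## 7. Conclusion

We studied which TEDs can occur together once the WL information is fixed up to scale. Exact linear constraints on the diagrams are decidable for one filtration and undecidable for two. The limit region can be approximated for two filtrations and cannot be approximated for three.

Two questions remain open. We do not know whether the region of two filtrations is a polytope when $B$ is not discrete. Also, the graph $B$ is part of the input in Theorem 13, and we do not know whether a single graph can have an uncomputable region.
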